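# Flat marginals and phase transitions of the local purity of mixed states

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reduced density matrix of a random pure state of two $N$-level systems is uniformly distributed, and this is the origin of the Wigner phase of bipartite entanglement. We ask how much of this flatness is left for a mixed state with spectrum $\lambda_1\ge\lambda_2\ge\dots$ and Haar distributed eigenvectors. For every $N\ge2$ and $\lambda_1>\lambda_2$, the density of the reduced state relative to the uniform one is at most $\prod_{j\ge2}(\lambda_1-\lambda_j)^{-1}$. It equals this constant wherever $\rho_A\ge\lambda_2+\dots+\lambda_{N+1}$. For large $N$, and convergent rescaled spectra in which one eigenvalue carries a finite fraction of the excess purity, we find the exact temperature range of the Wigner phase. For rank two, this phase exists if and only if $\lambda_1>3/4$. We also compute the free energy at negative temperatures. Finally, for uniformly sampled states of global purity $\xi/N^2$ with $\xi>2$, we reduce the free energy at positive temperatures to the known one of pure states. Its transition survives if and only if $\xi>6$.

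## 1. Introduction

The statistical study of bipartite entanglement began with Lubkin [2] and with Lloyd and Pagels [3], who considered a subsystem $A$ of a random pure state. When the two subsystems have the same dimension $N$, the reduced state $\rho_A$ is distributed uniformly over all density matrices [4].

If the purity $\pi_A=\mathrm{Tr}\rho_A^2$ is regarded as an energy, one obtains a random matrix model with two equilibrium phase transitions [1,5]. The same holds for other Rényi entropies [6]. At low positive temperatures the eigenvalues follow the Wigner semicircle law, since a flat measure multiplied by $e^{-\beta\pi_A}$ is Gaussian. This phase ends with a continuous transition when the semicircle touches the origin. At negative temperatures one eigenvalue evaporates through a first order transition.

Much less is known for mixed global states, because the integral over the unitary group no longer factorizes. De Pasquale's thesis [1] and the companion paper [7] compute moments of $\pi_A$ and the first term of a high temperature expansion. The fate of the transitions is left open in [1]. At fixed global spectrum the eigenvalue density of $\rho_A$ is piecewise polynomial. There are algorithms [8], integral formulae [9] and moment formulae [10] for it, and explicit expressions have recently been given in [11]. These results do not provide its behavior on the large deviation scale, which is listed as an open direction in [9].

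Here we ask a question that seems to have been overlooked: *is the flatness of the distribution of $\rho_A$ peculiar to pure states, or does it survive mixing?* For subsystems of equal dimension it survives exactly near pure states, and on the exponential scale it survives much farther. Finding where it ends locates the transition.

The paper is organized as follows. In Sec. 2 we introduce the partition function. In Sec. 3 we prove the exact result. In Sec. 4 we determine the range of the Wigner phase, and in Sec. 5 we treat negative temperatures. In Sec. 6 we solve the fixed purity ensemble of [1,7] for purities above the typical value $2/N^2$. Two lemmas are proved in the appendices.

## 2. The statistical approach: partition function

Let $\dim\mathcal H_A=\dim\mathcal H_B=N\ge2$ and $L=N^2$. We consider $\rho=U\Lambda U^\dagger$, with $U$ Haar distributed on $\mathcal U(L)$. The spectrum $\Lambda=\mathrm{diag}(\lambda_1\ge\dots\ge\lambda_L)$ has purity $x=\mathrm{Tr}\Lambda^2>1/L$.

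Let $\mathcal E$ be the space of traceless Hermitian $N\times N$ matrices, of dimension $L-1$. We write $\mathrm{tr}=\mathrm{Tr}/N$, $(h,k)=\mathrm{tr}\,hk$ and $|h|^2=(h,h)$. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. We denote by $G\in\mathcal E$ an independent traceless GUE matrix, with density proportional to $e^{-L|G|^2/2}$. Recall that $\|G\|\to2$ in probability and that $\mathbb E\|G\|^2$ is bounded. The positive constants $C,c$ do not depend on $N$.

For a real, diagonal, traceless $L\times L$ matrix $b$, set
$$S_b=N\,\mathrm{Tr}_B(UbU^\dagger)\in\mathcal E .$$
The covariance of $UbU^\dagger$ is isotropic on traceless matrices, so that
$$\mathbb E\,(h,S_b)^2=\frac{L\|b\|_2^2}{L^2-1}|h|^2,\qquad \mathbb E|S_b|^2\le\|b\|_2^2. \tag{1}$$

Let $a_1\ge|a_2|\ge\dots\ge|a_L|$ be the numbers $\pm(\lambda_j-1/L)/\sqrt{x-1/L}$, suitably reordered, with a common sign chosen to make $a_1>0$. Then $\sum a_j=0$, $\sum a_j^2=1$ and $|a_j|\le j^{-1/2}$. With $Y=S_a$, the energy and the free energy (in units of the temperature) are
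$$|Y|^2=N\,\frac{\pi_A-1/N}{x-1/L},\qquad f_N(\beta)=-\frac1L\ln\mathbb E\,e^{-\beta L|Y|^2}. \tag{2}$$
For pure states this is asymptotically the scaling $\beta N^3\pi_A$ of [1]. The function $f_N$ is concave, and (1) gives $0\le f_N'\le1$ for $\beta\ge0$.

We will repeatedly use concentration on $\mathcal U(L)$ [12]. If $F$ is $\kappa$-Lipschitz for $\|\cdot\|_2$, then
$$\mathbb P(|F-\mathbb EF|>t)\le2e^{-cLt^2/\kappa^2}. \tag{3}$$

## 3. Exact flatness of the reduced state

In this section $N$ is finite. Let $\omega_\Lambda$ be the law of $\rho_A$, and let $\omega_0$ be the uniform probability measure on the $N\times N$ density matrices.

**Theorem 1.** *Let $\lambda_1>\lambda_2$, and set*
$$J=\prod_{j=2}^L(\lambda_1-\lambda_j),\qquad t_\Lambda=\lambda_2+\dots+\lambda_{N+1}.$$
*Then $\omega_\Lambda\le\omega_0/J$. The two measures $\omega_\Lambda$ and $\omega_0/J$ coincide on $\{\rho_A\ge t_\Lambda I\}$.*

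For two qubits this can be read from the explicit densities in [8,11]. In general we use the fact that $GL(N)$, acting on $A$, has a dense orbit in $\mathbb C^N\otimes\mathbb C^N$. The same mechanism underlies the stability of rectangular Kronecker coefficients, due to Manivel [13], and Lemma 1 is a stability statement of that kind.

For a partition $\ell$ of $n$ with at most $L$ parts, let $\mathcal P_\ell$ be the irreducible representation of $GL(L)$ with highest weight $\ell$. Let $d'$ be the dimension of the representation $(\ell_2,\dots,\ell_L)$ of $GL(L-1)$. For a partition $\nu$ of $n$ with at most $N$ parts, let $m_{\ell\nu}$ be the multiplicity in $\mathcal P_\ell$ of the irreducible representation $V_\nu$ of $GL(N)\otimes I$.

**Lemma 1.** *One has $m_{\ell\nu}\le d'\dim V_\nu$, with equality if $\nu_N\ge\ell_2+\dots+\ell_{N+1}$.*

*Proof.* Identify $\mathbb C^L$ with the space $M_N$ of $N\times N$ matrices. In the Borel–Weil realization [14], $\mathcal P_\ell$ consists of the polynomials $F(g_1,\dots,g_L)$, $g_j\in M_N$, that are homogeneous of degree $\ell_j$ in $g_j$ and unchanged when a multiple of $g_i$ is added to $g_j$, $i<j$. It is spanned by products containing, for each $k$, exactly $\ell_k-\ell_{k+1}$ linear functions of $g_1\wedge\dots\wedge g_k$. The action of $h\in GL(N)$ is $(hF)(g)=F(h^Tg_1,\dots,h^Tg_L)$.

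Setting $g_1=I$ maps $\mathcal P_\ell$ into the analogous space $\mathcal P'$ built on $M_N/\mathbb CI$ with weight $(\ell_2,\dots,\ell_L)$, whose dimension is $d'$. An intertwiner $\Theta:V_\nu\to\mathcal P_\ell$ thus yields a linear map $\vartheta:V_\nu\to\mathcal P'$. For invertible $g_1$,
$$(\Theta v)(g_1,\dots,g_L)=\vartheta(g_1^Tv)\,(g_1^{-1}g_2,\dots,g_1^{-1}g_L). \tag{4}$$
Hence $\vartheta$ determines $\Theta$, which proves the inequality.

Conversely, for any linear $\vartheta$, formula (4) is equivariant and has the required homogeneity and invariance. We only have to check that it is a polynomial. The $k\times k$ minors of $g_1^{-1}\otimes I$ become polynomials when multiplied by $(\det g_1)^k$. By Jacobi's identity for complementary minors, the factor $\det(g_1\otimes I)=(\det g_1)^N$ also suffices. The order of the pole along $\det g_1=0$ is therefore at most
$$\sum_{k\ge1}\min(k,N)(\ell_{k+1}-\ell_{k+2})=\ell_2+\dots+\ell_{N+1}.$$
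On the other hand, $g_1^Tv$ is a polynomial in $g_1$ divisible by $(\det g_1)^{\nu_N}$. ∎

*Proof of Theorem 1.* Take $\lambda$ rational and $\ell=n\lambda$, with $n\to\infty$ through values that make $\ell$ integral. By Heckman's theorem [15], the measures
$$\sum_\nu\frac{m_{\ell\nu}\dim V_\nu}{\dim\mathcal P_\ell}\,\delta_{\nu/n}$$
converge weakly to the law of the ordered spectrum of $\rho_A$. Pure states correspond to $\ell=(n)$, for which $m_{\ell\nu}=\dim V_\nu$ and the limit is the spectral law of $\omega_0$. By Lemma 1 and Weyl's dimension formula, the ratio of the weights for $n\lambda$ and for $(n)$ is at most
$$\frac{d'\dim\mathcal P_{(n)}}{\dim\mathcal P_\ell}=\prod_{j=2}^L\frac{n+j-1}{\ell_1-\ell_j+j-1}\longrightarrow\frac1J,$$
with equality when $\nu_N/n\ge t_\Lambda$.

Both $\omega_\Lambda$ and $\omega_0$ are unitarily invariant. Testing against continuous functions gives the inequality everywhere and the equality on $\{\rho_A>t_\Lambda I\}$. Both extend to irrational $\lambda$ by continuity. The boundary of this set is null for $\omega_0$, hence for $\omega_\Lambda$. ∎

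In particular, for $t_\Lambda\le t\le1/N$,
$$\mathbb P(\rho_A\ge tI)=(1-Nt)^{L-1}/J,$$
which extends the pure state law of the minimum eigenvalue [16].

Let us translate Theorem 1 into thermodynamic terms. Put $s=1/(2\beta)$, $\mathcal K=\{y\in\mathcal E:y\ge-I\}$ and
$$z_N(\beta)=\frac{1}{\mathrm{vol}\,\mathcal K}\int_{\mathcal E}e^{-\beta L|y|^2}dy .$$
The Hilbert–Schmidt volume of the density matrices is $\sqrt N(2\pi)^{N(N-1)/2}\prod_{k\le N}\Gamma(k)/\Gamma(L)$ [4]. Stirling's formula then gives
$$-L^{-1}\ln z_N(\beta)\to\tfrac14+\tfrac12\ln2\beta. \tag{5}$$
If $a_1>a_j$ for all $j\ge2$, apply Theorem 1 to the spectrum $I/L+\kappa a$ with $\kappa>0$ small. For every Borel set $\mathcal B$ we get
$$\mathbb E\big[e^{-\beta L|Y|^2};\,Y\in\mathcal B\big]\le\frac{z_N(\beta)}{\prod_{j\ge2}(a_1-a_j)}\,\mathbb P(\sqrt s\,G\in\mathcal B). \tag{6}$$

## 4. Positive temperatures

The flat region of Theorem 1 has an interior only if $t_\Lambda<1/N$. In this section we show that the free energy of the flat measure remains correct far beyond this range, and we find exactly where it fails.

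### 4.1 The critical temperature

Consider a sequence of spectra such that $a_j\to\alpha_j$ for each $j$, as can always be arranged along a subsequence. Set
$$\sigma^2=1-\sum_{j\ge1}\alpha_j^2,\qquad \alpha_+=\max(0,\alpha_2,\alpha_3,\dots).$$
Parameters of this type are familiar from the work of Olshanski and Vershik [17]. Define
$$\theta=\sup_{y>\alpha_+}\Big[\alpha_1y-y^2-\sigma^2-\sum_{j\ge2}\frac{\alpha_j^2\,y}{y-\alpha_j}\Big], \tag{7}$$
and let $\beta_c=1/(2\theta)$ if $\theta>0$, and $\beta_c=\infty$ otherwise. We will also need
$$e(s)=\min_{y>\alpha_+}\Big[y+\frac{s+\sigma^2}{y}+\sum_{j\ge2}\frac{\alpha_j^2}{y-\alpha_j}\Big],\qquad s>0. \tag{8}$$
This function is continuous and increasing, and $e(s)-\alpha_1$ has the sign of $s-\theta$. By the *Wigner phase* we mean the range of $\beta$ in which $f_N$ converges to
$$f_W(\beta)=\tfrac14+\tfrac12\ln(2\beta\alpha_1^2).$$
Finally, let $\psi$ be the eigenvector associated with $a_1$, and $\psi_A$ its reduced state.

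**Theorem 2.** *Assume $a_j\to\alpha_j$ for all $j$, with $\alpha_1>0$.*

*(a) If $\beta\ge\beta_c$, then $f_N(\beta)\to f_W(\beta)$. In the canonical ensemble the eigenvalue distribution of $Y$ converges in probability to the semicircle law of variance $s=1/(2\beta)$. That of $N\psi_A$ converges to a law with left edge $1-e(s)/\alpha_1$, which is positive for $\beta>\beta_c$ and zero at $\beta_c$.*

*(b) If $0<\beta<\beta_c$, then $\liminf f_N(\beta)>f_W(\beta)$.*

When $\beta_c<\infty$, every limit point of $f_N$ is thus nonanalytic at $\beta_c$. The transition is the closing of the gap in the Schmidt spectrum of the dominant eigenvector. The proof occupies Secs. 4.2–4.5.

### 4.2 Integration by parts

Let $\|b\|_2\le1$, $\Delta=UbU^\dagger$, $S=S_b$ and $\hat h=h\otimes I$. Define a random symmetric operator $T$ on $\mathcal E$ by
$$(h,Tk)=\tfrac12\mathrm{Tr}\big([\hat h,\Delta]^\dagger[\hat k,\Delta]\big).$$
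Let $D_\mu$ be the derivatives along a Hilbert–Schmidt orthonormal basis of the Lie algebra of $\mathcal U(L)$. Then $\sum_\mu D_\mu^2\Delta=-2L\Delta$ and $\sum_\mu D_\mu(h,S)\,D_\mu(k,S)=2(h,Tk)$. As in Stein's method on compact groups [18], integration by parts gives
$$\mathbb E[S\,\Phi(S)]=L^{-1}\mathbb E[T\,\nabla\Phi(S)]. \tag{9}$$
The Gaussian matrix $\sigma G$ satisfies the same identity with $T=\sigma^2$. Since $0\le(h,Th)\le2\|h\|^2$, the trace of $T$ on $\mathcal E$ obeys $\mathrm{Tr}_{\mathcal E}T=L\,\mathbb E_G(G,TG)\le CL$.

Call $H:\mathcal E\to\mathbb R$ *admissible* if it is convex and unitarily invariant, $H(0)=0$, and $\nabla H$ is $C_0$-Lipschitz. Then $0\le H(X)\le C_0|X|^2/2$, and $\nabla H(X)$ is diagonal in every eigenbasis of $X$. Let $h_i$ and $y_i$ be the eigenvalues of $\nabla H(X)$ and of $X$. Comparing $X$ with the matrix obtained by exchanging $y_i\ge y_j$, we find
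$$0\le h_i-h_j\le C_0(y_i-y_j),\qquad\text{whence}\qquad \|\nabla H(X)\|\le2C_0\|X\|. \tag{10}$$

Let $k(X)=u(X)-\mathrm{tr}\,u(X)\,I$, with $u$ smooth and nondecreasing. In terms of the $N\times N$ blocks $\Delta_{ij}$ in the eigenbasis of $S$,
$$(k,T\nabla H)=\tfrac12\sum_{i,j}(k_i-k_j)(h_i-h_j)\|\Delta_{ij}\|_2^2\ge0 .$$
Writing $\langle\cdot\rangle$ for the average with weight $e^{-LH(S)}$, we obtain from (9)
$$\langle(S,k(S))\rangle\le L^{-1}\langle\mathrm{Tr}_{\mathcal E}(T\,Dk)\rangle,\qquad\text{and in particular}\qquad\langle|S|^2\rangle\le C. \tag{11}$$

Our main example involves $W=N\psi_A-I$, which is uniform on $\mathcal K$. Define $H$, with $H(0)=0$, by
$$e^{-LH(X)}\propto\mathbb E_W\,e^{-\beta L|a_1W+X|^2}. \tag{12}$$
It is convex because marginals of log-concave functions are log-concave [19]. Moreover $\beta|X|^2-H(X)$ is convex, being a logarithmic Laplace transform. Hence $H$ is admissible with $C_0=2\beta$.

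### 4.3 Decoupling the dominant eigenvector

From now on $b=\mathrm{diag}(0,a_2,\dots,a_L)+a_1I/L$. Let $S$ have the law of $S_b$ and be independent of $\psi$. Let $\tilde f_N$ be the free energy (2) with $Y$ replaced by $\tilde Y=a_1W+S$. By (1), $\mathbb E|\tilde Y|^2\le1$, so that $0\le\tilde f_N'\le1$.

**Lemma 2.** *If $a_1\to\alpha_1>0$, then $f_N(\beta)-\tilde f_N(\beta)\to0$ for every $\beta>0$.*

*Proof.* Write $UaU^\dagger=a_1\psi\psi^\dagger+\Delta'$. Take an independent uniform unit vector $\chi$, and adjust its phase so that $\psi^\dagger\chi\ge0$. Let $O=I-2ww^\dagger$, where $w$ is the unit vector along $\psi+\chi$. This reflection exchanges the rays of $\psi$ and $\chi$.

Set $\Delta''=O\Delta'O$. Given the two rays, $\Delta''$ is uniform among the matrices that have the spectrum of $\Delta'$ and annihilate $\chi$. It is therefore unitarily invariant and independent of $\psi$, and we may take $\tilde Y=N\,\mathrm{Tr}_B(a_1\psi\psi^\dagger+\Delta'')$.

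Since $\Delta'\psi=0$, we have $\|\Delta'-\Delta''\|_1\le4\|\Delta'w\|\le4\|\Delta'\chi\|$. Hence
$$|Y-\tilde Y|^2\le16N\|\Delta'\chi\|^2=16N\|\Delta''\psi\|^2 .$$
The mean of $\chi\chi^\dagger$ is $I/L$, and the mean of $\psi\psi^\dagger$ given $\psi_A$ is $\psi_A\otimes I/N$. Thus
$$\mathbb E\big[|Y-\tilde Y|^2\,\big|\,U\big]\le16/N,\qquad \mathbb E\big[|Y-\tilde Y|^2\,\big|\,\psi_A,\Delta''\big]\le16\|\psi_A\|. \tag{13}$$

Let $\eta=N^{-1/4}$ and $\beta'=\beta/(1+\eta)$. We use $|p+q|^2/(1+\eta)\le|p|^2+|q|^2/\eta$ together with Jensen's inequality. The first bound in (13) gives, for every event $\mathcal A$ determined by $U$,
$$\mathbb E\big[e^{-\beta L|Y|^2};\mathcal A\big]\le e^{o(L)}\,\mathbb E\big[e^{-\beta'L|\tilde Y|^2};\mathcal A\big]. \tag{14}$$
The second gives
$$f_N(\beta')\le\tilde f_N(\beta)+16\beta\langle\|\psi_A\|\rangle/\eta,$$
where the average has weight $e^{-\beta L|\tilde Y|^2}$. Now $\langle|\tilde Y|^2\rangle\le1$, and $\langle|S|^2\rangle\le C$ by (11) and (12). Therefore $\langle|W|\rangle\le C$ and $\langle\|\psi_A\|\rangle\le C/\sqrt N$. Since both free energies are 1-Lipschitz, the lemma follows. ∎

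Given $S$, the matrix $\tilde Y$ is uniform on $S+a_1\mathcal K$. Setting
$$X_s=S+\sqrt s\,G,\qquad s=1/(2\beta),$$
we obtain the exact identity
$$\mathbb E\big[e^{-\beta L|\tilde Y|^2};\,-a_1W\in\mathcal B\big]=\frac{z_N(\beta)}{a_1^{L-1}}\;\mathbb P(X_s\le a_1I,\ X_s\in\mathcal B). \tag{15}$$
By (5) and Lemma 2,
$$f_N(\beta)=f_W(\beta)-L^{-1}\ln\mathbb P(X_s\le a_1I)+o(1). \tag{16}$$
It remains to decide whether the spectrum of $X_s$ fits below a wall placed at $a_1$.

### 4.4 Distribution of the eigenvalues

**Lemma 3.** *For $s>0$, the eigenvalue distribution of $X_s$ converges in probability to a law with right edge $e(s)$, and $\mathbb E\,\mathrm{tr}X_s^4\le C$. For every 1-Lipschitz function $g$, uniformly for bounded $s$,*
$$\mathbb P\big(|\mathrm{tr}\,g(X_s)-\mathbb E\,\mathrm{tr}\,g(X_s)|>t\big)\le Ce^{-cLt^2}. \tag{17}$$

*Proof.* Lidskii's inequality gives $|\mathrm{tr}\,g(X)-\mathrm{tr}\,g(X')|\le\|X-X'\|_1/N$. Moreover $\|UbU^\dagger-U'bU'^\dagger\|_1\le2\|U-U'\|_2$. Hence $\mathrm{tr}\,g(X_s)$ is 2-Lipschitz in the unitary defining $S$, and $\sqrt s$-Lipschitz in $G$. Then (3) and Gaussian concentration give (17).

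The moments of $S$ follow from the Weingarten formula, as in [1,10]:
$$\mathbb E\,\mathrm{tr}S^k=N^{k-1}\sum_{\tau,\tau'}N^{\#\tau+\#(\tau^{-1}\zeta)}\,\mathrm{Wg}(\tau^{-1}\tau')\prod_{o\in\tau'}\mathrm{Tr}\,b^{|o|}.$$
Here $\tau,\tau'$ are permutations of $k$ elements, $\zeta$ is a full cycle, $\#$ counts cycles, and $o$ runs over the cycles of $\tau'$.

The last product has modulus at most one. One has $\mathrm{Wg}(\mathrm{id})=L^{-k}(1+o(1))$, while all other values are $O(L^{-k-1})$ [20]. Also $\#\tau+\#(\tau^{-1}\zeta)\le k+1$, with equality exactly for noncrossing $\tau$. The limit law of $S$ thus has free cumulants $\lim\mathrm{Tr}\,b^k$. These are $0$ for $k=1$, $1-\alpha_1^2$ for $k=2$, and $\sum_{j\ge2}\alpha_j^k$ for $k\ge3$. They are bounded, so the law has compact support. The bound on the fourth moment also follows.

Adding $\sqrt sG$ amounts to a free convolution with a semicircle law [21]. The inverse of the Cauchy transform of the resulting law is, for small $t$,
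$$K(t)=\frac1t+(s+\sigma^2)t+\sum_{j\ge2}\frac{\alpha_j^2t}{1-\alpha_jt}.$$
On $0<t<1/\alpha_+$ the function
$$t^2K'(t)=-1+(s+\sigma^2)t^2+\sum_{j\ge2}\Big(\frac{\alpha_jt}{1-\alpha_jt}\Big)^2$$
increases strictly from $-1$ to $\infty$. So $K$ has a single critical point, where it attains its minimum $e(s)$. The Cauchy transform therefore continues analytically along the real axis from $+\infty$ down to $e(s)$, where its derivative diverges. By Pringsheim's theorem, this first singularity is the right edge of the support. ∎

### 4.5 Proof of Theorem 2

Let $s>\theta$, so that $e(s)>\alpha_1$. Choose $\alpha_1<y_0<e(s)$ and $g(y)=(y-y_0)_+$. Then $\mathbb E\,\mathrm{tr}\,g(X_s)$ has a positive limit, whereas $\mathrm{tr}\,g(X_s)=0$ on $\{X_s\le a_1I\}$ for large $N$. By (17) this event has probability at most $e^{-cL}$, and (16) proves (b).

Let $s<\theta$. Choose $0<\delta<\sqrt s$ with $e(s)+4\delta<\alpha_1$, and write $X_s=X'+\delta G'$, where $X'=X_{s-\delta^2}$ and $G'$ is independent. Put
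$$Q=(X'-e(s)I)_+,\qquad Q_0=Q-(\mathrm{tr}\,Q)I.$$
By Lemma 3, $|Q|\to0$ in probability. Shifting the Gaussian measure and using the symmetry of the norm ball, we get
$$\mathbb P\big(\|\delta G'+Q_0\|\le3\delta\ \big|\ X'\big)\ge e^{-L|Q_0|^2/2\delta^2}\,\mathbb P(\|G'\|\le3).$$
On this event $X_s\le(e(s)+\mathrm{tr}\,Q+3\delta)I$. Hence $\mathbb P(X_s\le a_1I)=e^{-o(L)}$, and $f_N\to f_W$ by (16). The endpoint $\beta=\beta_c$ follows from (16) and the monotonicity of $f_N$.

We finally consider the eigenvalue distributions. If $\theta>0$, then (7) forces $\alpha_+<\alpha_1$. Since $\sum_{j\ge2}a_j=-a_1$ and $\sum a_j^2=1$, it follows that $\sum_{j\ge2}\ln(1-a_j/a_1)=O(1)$. By (6), the canonical law of $Y$ is then at most $e^{o(L)}$ times the law of $\sqrt sG$. By (14) and (15), the canonical law of $-a_1W$ is at most $e^{o(L)}$ times the law of $X_{s'}$, with $s'\to s$. The bound (17), which also holds for $\sqrt sG$, absorbs these factors. This proves (a). ∎

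**Some special cases.** For pure states (7) gives $\beta_c=2$, as in [1,5]. Suppose next that $\lambda_j\to p_j$ and $x\to x_0>0$. Then $\sigma=0$ and $\alpha_j=p_j/\sqrt{x_0}$, so the Wigner phase exists if and only if
$$p_1>\inf_{y>p_2}\Big[y+\sum_{j\ge2}\frac{p_j^2}{y-p_j}\Big].$$
For rank two this reads $p_1>3/4$. In general the infimum lies between $2q$ and $3q$, where $q^2=x_0-p_1^2$. Thus $p_1^2>\frac9{10}x_0$ is sufficient and $p_1^2>\frac45x_0$ is necessary.

## 5. Negative temperatures

As in [1], negative temperatures require a different scaling, with weight $e^{\gamma L\pi_A}$ and $\gamma>0$. Let $\varphi(v)=v-1-\ln v$ for $v\ge1$, and $\varphi(v)=0$ for $v<1$.

**Theorem 3.** *If $\lambda_j\to p_j$ for every $j$, then*
$$\lim_{N\to\infty}\frac1L\ln\mathbb E\,e^{\gamma L\pi_A}=\Psi(\gamma):=\max_{t\ge0}\Big[\sum_j\varphi(tp_j)-\frac{t^2}{4\gamma}\Big]. \tag{18}$$

*Proof.* Let $P$ be a projector of fixed rank $k$ on $\mathcal H_A$, and fix $r\ge2\gamma$. Let $M$ be the upper left $r\times r$ block of $U^\dagger(P\otimes I)U$. For large $N$ it has the matrix beta density, proportional to $(\det M)^{kN-r}\det(I-M)^{L-kN-r}$ on $0<M<I$. Laplace's method and Hadamard's inequality give
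$$\frac1L\ln\mathbb E\exp\Big[\gamma L\Big(\sum_{j\le r}\lambda_jM_{jj}\Big)^2\Big]\to\max_{0\le m_j<1}\Big[\gamma\Big(\sum_{j\le r}p_jm_j\Big)^2+\sum_{j\le r}\ln(1-m_j)\Big].$$
Insert $\gamma z^2=\max_t(tz-t^2/4\gamma)$ and maximize over each $m_j$. The result is $\Psi(\gamma)$, because only $t\le2\gamma$ matters and $p_j\le1/j$.

The eigenvalues with $j>r$ contribute to $\mathrm{Tr}P\rho_A$ a nonnegative term with mean at most $k/N$ and Lipschitz constant at most $2/\sqrt r$. By (3), it exceeds $\eta$ with probability at most $2e^{-cr\eta^2L}$. This event is negligible once $cr\eta^2>\gamma$. Since $\eta>0$ is arbitrary,
$$L^{-1}\ln\mathbb E\,e^{\gamma L(\mathrm{Tr}P\rho_A)^2}\to\Psi(\gamma)\qquad\text{for every }k .$$

For $k=1$ we have $\pi_A\ge(\mathrm{Tr}P\rho_A)^2$, which gives the lower bound. For the upper bound use $\pi_A\le\max_P(\mathrm{Tr}P\rho_A)^2+1/k$. Up to an arbitrarily small error, the maximum can be taken over a net of $e^{O(N)}$ projectors. Sum over the net and let $k\to\infty$. ∎

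If $p_1>0$, then $\Psi$ vanishes up to $\gamma_c=\min_t t^2/\big(4\sum_j\varphi(tp_j)\big)$. Inserting the minimizer in (18) shows that the right derivative at $\gamma_c$ is positive. The first order transition therefore survives whenever $p_1>0$. For $p_2=0$ the minimizer is $t=v_-/p_1$, with $v_-\simeq3.513$, and $\gamma_c\simeq2.455/p_1^2$. At $p_1=1$ this agrees with [1].

Mixing can also create transitions. Let $p_3=0$ and $0<p_2<p_1/v_-$. With $y=1/t$, the stationarity condition is
$$y\sum_j(p_j-y)_+=\frac1{2\gamma}.$$
The left side increases on $(0,p_1/2)$ and decreases on $(p_1/2,p_1)$, so the only local maximum with $t>0$ is the root $y<p_1/2$. This root does not depend on $p_2$ until it reaches $p_2$, at
$$\gamma_2=\frac1{2p_2(p_1-p_2)}>\gamma_c .$$
At this point $\Psi'=\big(\sum_j(p_j-y)_+\big)^2$ is continuous, while $\Psi''$ jumps. This second transition has no counterpart for pure states.

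## 6. States of fixed global purity

We now turn to the ensemble of [1,7], namely the uniform measure $\mu_x$ on the states with $\mathrm{Tr}\rho^2=x$. We need two lemmas, proved in Appendices A and B. The first says that many small eigenvalues act as Gaussian noise. The second is a quantitative form of the evaporation of one eigenvalue, found by Coulomb gas methods in [1,5,6], here applied to the global state.

**Lemma 4.** *Let $b$ be traceless, with $\|b\|_2\le1$ and $\|b\|\to0$, and set $\sigma_N^2=L^2\|b\|_2^2/(L^2-1)$. For admissible functions $H$ with a fixed constant $C_0$,*
$$\ln\mathbb E\,e^{-LH(S_b)}=\ln\mathbb E\,e^{-LH(\sigma_NG)}+o(L).$$

**Lemma 5.** *Let $Lx\to\xi\in(2,\infty]$ and $p=\sqrt{x-2/L}$. For every $\eta>0$,*
$$L^{-1}\ln\mu_x\big(|\lambda_1-p|+\lambda_2>\eta p\big)\to-\infty .$$

We take from [1,5] the free energy of pure states, $f_0(\beta)=-\lim L^{-1}\ln\mathbb E\,e^{-\beta L|W|^2}$. It equals $\frac14+\frac12\ln2\beta$ for $\beta\ge2$. For $0\le\beta\le2$,
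$$f_0=\frac9{\delta^2}-\frac9\delta+\frac94-\ln\frac\delta2-\beta,\qquad \beta=\frac4{\delta^3}-\frac2{\delta^2},\qquad1\le\delta\le2 .$$
It is analytic for $\beta>0$ except at $\beta=2$, where its third derivative jumps.

**Theorem 4.** *(a) If $a_1\to\alpha_1>0$ and $a_2\to0$, so that $\sigma^2=1-\alpha_1^2$, then for all $\beta>0$*
$$f_N(\beta)\to\tfrac12\ln(1+2\beta\sigma^2)+f_0(\beta_{\rm eff}),\qquad\beta_{\rm eff}=\frac{\beta\alpha_1^2}{1+2\beta\sigma^2}. \tag{19}$$

*(b) Let $Lx\to\xi\in(2,\infty]$, and take the average in (2) over $\mu_x$. Then (19) holds with $\sigma^2=1/(\xi-1)$. For $2<\xi\le6$ the limit is analytic for all $\beta>0$. For $\xi>6$ its only singularity at positive temperature is a jump of the third derivative at*
$$\beta_c=\frac{2(\xi-1)}{\xi-6}\qquad(\beta_c=2\text{ if }\xi=\infty).$$

*(c) If $x\to x_0>0$, then (18) holds for $\mu_x$ with $p_1=\sqrt{x_0}$ and $p_2=0$. The first order transition is at $\gamma_c\simeq2.455/x_0$.*

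*Proof.* (a) Apply Lemma 2, and then Lemma 4 to the function (12). The remaining Gaussian integral is
$$\mathbb E\,e^{-\beta L|a_1W+\sigma_NG|^2}=(1+2\beta\sigma_N^2)^{-(L-1)/2}\;\mathbb E\exp\Big[-\frac{\beta a_1^2L|W|^2}{1+2\beta\sigma_N^2}\Big].$$
Since $\sigma_N\to\sigma$ and the pure state free energies are 1-Lipschitz, this gives (19).

(b), (c) Under $\mu_x$ the eigenvectors are Haar distributed and independent of the spectrum. Lemma 5 remains true for $\eta=\eta_N\to0$ slowly enough. At fixed spectrum both partition functions are $e^{O(L)}$, so the exceptional spectra are negligible. The remaining spectra satisfy
$$a_1^2=\frac{x-2/L}{x-1/L}+o(1),\qquad a_2\to0 .$$
Part (a) and Theorem 3 hold along every such sequence, hence uniformly over these spectra. Finally, for finite $\xi$,
$$\beta_{\rm eff}=\frac{(\xi-2)\beta}{\xi-1+2\beta}$$
increases from $0$ to $(\xi-2)/2$, and takes the value $2$ if and only if $\xi>6$. For $\xi=\infty$ one has $\beta_{\rm eff}=\beta$. ∎

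Summarizing, the sea of small eigenvalues heats the dominant eigenvector. Even at $\beta=\infty$, its effective inverse temperature is only $(\xi-2)/2$.

## 7. Conclusions and outlook

For subsystems of equal dimension, the distribution of the reduced state remains exactly flat on an explicit region when the global state is close to pure. The Wigner phase that flatness produces persists as long as the quantity (7) is positive. In the fixed purity ensemble, the continuous transition of pure states survives down to $x=6/N^2$, only three times the purity of a typical mixed state. There it disappears at zero temperature.

Some points remain open. When $\alpha_2\neq0$ we have not computed the free energy for $0<\beta<\beta_c$. For such spectra we have not determined the order of the transition, nor excluded further singularities. We have also not treated the ensemble $\mu_x$ for $\xi\le2$, or unbalanced bipartitions.

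## Appendix A. Gaussian approximation

We prove Lemma 4, with the notation of Sec. 4.2.

**The operator $T$ is almost scalar.** By (1) and (9), $\mathbb ET=\sigma_N^2$. Set
$$\varepsilon=\sup_{h\in\mathcal E,\ \|h\|\le1}|(h,(T-\sigma_N^2)h)|\le2 .$$
For $\|h\|\le1$, the function $(h,Th)=\mathrm{Tr}\,\hat h^2\Delta^2-\mathrm{Tr}\,\hat h\Delta\hat h\Delta$ is $6\|b\|$-Lipschitz in $U$. A $1/8$-net of the unit ball, with at most $17^L$ points, determines $\varepsilon$ within a factor 2. Hence (3) gives
$$\mathbb P(\varepsilon>\eta)\le2\cdot17^L\,e^{-cL\eta^2/\|b\|^2}.$$
It follows that $\langle\varepsilon\rangle\to0$, uniformly over probability measures with density at most $e^{CL}$. By Jensen's inequality, all the canonical measures below are of this kind.

For an orthogonal map $M$ of $\mathcal E$, polarization gives
$$|\mathrm{Tr}_{\mathcal E}(T-\sigma_N^2)M|=L\,\big|\mathbb E_G\big(G,(T-\sigma_N^2)MG\big)\big|\le CL\varepsilon, \tag{20}$$
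because $MG$ has the law of $G$. By convexity, (20) holds for every contraction $M$.

**Truncation.** Let $H^*$ be the Legendre transform of $H$, and define
$$H_R(X)=\sup_{h\in\mathcal E,\ \|h\|\le R}\,[(h,X)-H^*(h)].$$
Restricting $H^*$ to a convex set preserves its strong convexity. So $H_R$ is admissible with the same $C_0$, and $\|\nabla H_R\|\le R$. If $X'\in\mathcal E$ and $\|X'\|\le R/(2C_0)$, then by (10) the tangent plane of $H$ at $X'$ appears in the supremum. Therefore
$$0\le H(X)-H_R(X)\le\tfrac12C_0|X-X'|^2. \tag{21}$$

**Interpolation.** Let $Z_t=\sqrt t\,S_b+\sqrt{1-t}\,\sigma_NG$ and $\Phi=e^{-LH_R}$. By (9) and its Gaussian version, for $0<t<1$,
$$\frac d{dt}\mathbb E\,\Phi(Z_t)=\frac1{2L}\mathbb E\,\mathrm{Tr}_{\mathcal E}\big[(T-\sigma_N^2)\nabla^2\Phi(Z_t)\big].$$
Almost everywhere $\nabla^2\Phi=(L^2\,\nabla H_R\otimes\nabla H_R-L\nabla^2H_R)\Phi$, which suffices because $Z_t$ has a Gaussian component. By (20),
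$$\Big|\frac1L\frac d{dt}\ln\mathbb E\,\Phi(Z_t)\Big|\le(R^2+C)\langle\varepsilon\rangle\to0$$
uniformly in $t$. This proves the lemma for $H_R$.

**Removing the truncation.** Put $r=R/(8C_0)$. Choose a smooth function $u$ with $0\le u'\le1$, $u=0$ on $[-r,r]$ and $|y-u(y)|\le2r$. Let $k(X)=u(X)-\mathrm{tr}\,u(X)\,I$. Then $\|X-k(X)\|\le4r$ and $|k(X)|^2\le(X,k(X))$.

At most $N|X|^2/r^2$ eigenvalues of $X$ lie outside $[-r,r]$. Hence the derivative $Dk$ is a contraction of rank at most $2L|X|^2/r^2$. For $X=S_b$ or $X=\sigma_NG$, with weight $e^{-LH_R(X)}$, Eqs. (11) and (20) give
$$\langle|k(X)|^2\rangle\le C/r^2+o(1).$$
By Jensen's inequality and (21) with $X'=X-k(X)$,
$$0\le\frac1L\ln\frac{\mathbb E\,e^{-LH_R(X)}}{\mathbb E\,e^{-LH(X)}}\le\langle H-H_R\rangle\le\frac C{r^2}+o(1).$$
Let $N\to\infty$ and then $R\to\infty$. ∎

## Appendix B. The spectrum at fixed purity

We prove Lemma 5. Passing to subsequences, assume $x\to x_0$. If $x_0=1$, the claim follows from $\lambda_1\ge x$. Otherwise $cL^{-1/2}\le p\le1-c$.

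Here $\mathbb P$ is the uniform measure on all global states. Under it $\rho=\Xi\Xi^\dagger$, with $\Xi$ uniform on the unit sphere of $L\times L$ matrices [4]. We use the standard Marchenko–Pastur facts that $L\,\mathrm{Tr}\rho^2\to2$ and $L\|\rho\|\to4$ in probability. They also hold if $\Xi$ has $L-1$ columns.

**From the sphere to thin shells.** Use polar coordinates around $I/L$. The set of directions compatible with $\rho\ge0$ shrinks as the radius grows. The radial weight changes by a bounded factor when the purity changes by $L^{-3}$. Hence, for any set $\mathcal B$ of directions,
$$\mu_x(\mathcal B)\le C\,\frac{\mathbb P(\mathcal B,\ x-L^{-3}\le\mathrm{Tr}\rho^2\le x)}{\mathbb P(x\le\mathrm{Tr}\rho^2\le x+L^{-3})}. \tag{22}$$

**The denominator.** Separating the first column of $\Xi$, write $\rho=t\chi\chi^\dagger+(1-t)\rho'$ with $t,\chi,\rho'$ independent. The variable $t$ has a beta density which is at least $t^L(1-t)^{L^2}$. With probability tending to one over $\rho'$,
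$$\mathrm{Tr}\rho^2=t^2+2/L+o(p^2)\qquad\text{uniformly for }t\le2p .$$
As $t$ runs through an interval $p(1\pm o(1))$, the purity therefore crosses $[x,x+L^{-3}]$, with bounded speed. Since $L\ln L=o(L^2p)$, the denominator in (22) is at least
$$\exp\big(L^2[\ln(1-p)-o(p)]\big). \tag{23}$$

**The largest eigenvalues.** The eigenvalue density on the simplex is $C_L\prod_{i<j}(\lambda_i-\lambda_j)^2$, with $C_L=\Gamma(L^2)/\prod_{j\le L}\Gamma(j)\Gamma(j+1)$. Fix $k\ge2$. Bound by one the factors involving $k$ chosen eigenvalues, and integrate out the others by scaling. Since $\binom LkC_L/C_{L-k}=e^{O(L\ln L)}$, we obtain
$$\mathbb P(\lambda_1+\dots+\lambda_k\ge m)\le e^{O(L\ln L)}(1-m)_+^{(L-k)^2-1}.$$
In particular,
$$\mathbb P\big(\lambda_1+\dots+\lambda_k\ge(1+\eta)p\big)\le\exp\big(L^2[\ln(1-p)-\eta p+o(p)]\big). \tag{24}$$

**The sea.** We show that, for $k$ large and fixed, the event
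$$\sum_{j>k}\lambda_j^2>2/L+\eta p^2 \tag{25}$$
is also negligible. If $x_0>0$ it is empty, because the left side is at most $1/k$. If $x_0=0$, consider
$$F_1=\Big[\sum_j\big(\sqrt{\lambda_j}-3/\sqrt L\big)_+^2\Big]^{1/2},\qquad F_2=L\sum_j\min(\lambda_j,36/L)^2 .$$
Both are $C$-Lipschitz functions of the singular values of $\Xi$, hence of $\Xi$. For large $N$ their medians are $0$ and $2+o(1)$. By Lévy's lemma on the sphere of $\mathbb R^{2L^2}$, there is a constant $D$ such that
$$F_1^2\le Dp,\qquad F_2\le2+\eta Lp^2/2,$$
except with probability $e^{-2L^2p}$.

Under these bounds the eigenvalues above $36/L$ have sum at most $4Dp$. Those among them with $j>k$ contribute at most $(4Dp)^2/k$ to (25). All other eigenvalues contribute at most $F_2/L$. So (25) fails if $k\ge32D^2/\eta$.

**Conclusion.** Compared with (23), the events in (24) and (25) have relative probability at most $e^{-cL^2p}\le e^{-cL^{3/2}}$. Outside them, the condition $\mathrm{Tr}\rho^2\ge x-L^{-3}$ forces
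$$\sum_{j\le k}\lambda_j^2\ge(1-2\eta)p^2,\qquad\sum_{j\le k}\lambda_j\le(1+\eta)p .$$
Thus $(1-3\eta)p\le\lambda_1\le(1+\eta)p$ and $\lambda_2\le4\eta p$. The radial displacement from the shell to purity $x$ changes the eigenvalues by $o(p)$. Since $\eta$ is arbitrary, (22) proves the lemma. ∎
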